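# Similarity Function Tracking without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric tracking algorithms follow a drifting Mahalanobis metric by consuming a labeled pairwise comparison at every time step. A standard model of drift is a slow rotation of the feature space. Here, we ask how long a single batch of labeled comparisons remains usable under such a rotation, when only unlabeled data arrive afterwards. We assume only the usual margin constraints, satisfied by a metric of spectral norm at most $c$. For a bounded number of clusters and bounded metric diameter, the answer changes at a drift rate $\delta=\exp(-\Theta(\sqrt c))$. Above this rate, every algorithm can be made to lose the clustering within $O(\delta^{-4})$ steps. Below it, $O(c)$ labels support accurate tracking for a time exponential in $1/\delta$, in any dimension, and no algorithm lasts more than exponentially long. The positive result rests on a rigidity theorem: a sequence of large-margin partitions that changes little at each step changes little in total, regardless of its length. We also give a convex self-training method that outputs a metric and has no error accumulation at smaller drift rates.

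## I. Introduction

Nearest neighbor classification and clustering are only as good as the distance they are given. Metric learning fits that distance to pairs of points that an observer has marked as similar or dissimilar. When the features drift, the fitted metric goes stale, and the usual remedy is to keep asking the observer.

Greenewald, Kelley, Oselio and Hero [1] developed this approach in their RICE-OCELAD algorithm. Their synthetic benchmark combines two kinds of nonstationarity: the clustering of interest occasionally switches, and the whole dataset is continually rotated. A switch leaves the unlabeled data unchanged, so only labels can reveal it. A rotation moves the data. This raises a question: *if the observer leaves, for how long can the rotation still be followed?*

There are two obstacles. The rotation generally cannot be estimated, because the data distribution is unknown, high dimensional and possibly symmetric. A learner can instead label new data with its own predictions, but then each update may add a small error that nothing corrects.

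This paper shows that these errors need not accumulate. In coordinates that rotate with the data, the learner's successive hypotheses are partitions of one fixed distribution. We prove that if each has a margin, and each is close to the preceding one, then all are close to the first. The total change exceeds the change per step by a factor that depends on the margin but not on elapsed time. This factor is exponential in the inverse margin, and a matching construction shows that it determines the critical drift rate.

### A. Related Work

Online metric learning with margin constraints was studied in [2] and extended to drifting metrics in [1]. Later work gave sharper and cheaper guarantees on the dynamic regret of every interval [3], [4]. These methods need supervision throughout, as do results on drifting concepts, from [5] to recent work on halfspaces with a margin [6].

The closest work is on gradual domain adaptation. For self-training of margin classifiers, Kumar, Ma and Liang [7] bound the finite-sample error by a quantity exponential in the number of updates. Their bound for a distribution that does not move at all is still linear. Wang, Li and Zhao [8] obtain linear growth under Wasserstein drift. At drift rate $\delta$, these bounds certify accuracy for a time at most polynomial in $1/\delta$. Saberi et al. [9] remove error growth under structural conditions, which they verify for Gaussian mixtures and for distributions with an expansion property. Our drift model is narrower than those of [7]–[9]. Within it, we obtain exponentially long guarantees for every distribution with a margin, together with lower bounds for all algorithms.

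Several tools are borrowed. Using unlabeled data to discard hypotheses that lack a margin follows Balcan and Blum [10]. The rigidity theorem is related in spirit to stable regularity [11], and its combination of an intermediate value argument with a bounded potential resembles that of Green and Konyagin [12]. Our lower bound uses a Fourier version of the fact that $N$ thresholds embed with margin of order $1/\log N$ [13], and a second moment argument over random paths as in [14].

Section II sets up the problem, and Sections III and IV present two trackers. Their guarantees appear in Section V and the lower bounds in Section VI. Section VII concludes, and the appendices contain the proofs.

## II. Metric Tracking under Rotation

Let $P$ be an unknown distribution on the ball $\Omega=\{x\in\mathbb R^n:\|x\|\le 1/2\}$. Let $C_1,\dots,C_k\subseteq\Omega$, $k\ge2$, be disjoint clusters, some possibly empty. Points in no cluster are *outliers*, and their total mass is $\nu$. The label $y(x,z)$ is $+1$ for points in the same cluster and $-1$ for points in different clusters. It is fixed arbitrarily when either point is an outlier.

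Write $d_M^2(x,z)=(x-z)^TM(x-z)$. As in [1], [2], we assume that for some $M\succeq0$ and $\mu\ge1$, all pairs of non-outliers satisfy

$$
d_M^2(x,z)\le\mu-1\ \text{ if } y=1,\qquad d_M^2(x,z)\ge\mu+1\ \text{ if } y=-1. \tag{1}
$$

We suppose that $\|M\|\le c$ in spectral norm and that $d_M\le\Delta$ on these pairs, where $1\le\Delta\le\sqrt c$. The choice $\Delta=\sqrt c$ is always valid.

At time $t$, fresh independent points $x_t,z_t\sim P$ are drawn, and the learner sees

$$
\tilde x_t=D_tx_t,\qquad \tilde z_t=D_tz_t,
$$

where the $D_t$ are unknown rotations with $\|D_{t+1}-D_t\|\le\delta$. The metric relevant at time $t$ is thus $D_tMD_t^T$. The label $y_t=y(x_t,z_t)$ is revealed only during an initial period.

Before time $t$ the learner outputs a similarity function $\hat y_t$. Its error on a fresh pair is

$$
\mathrm{err}_t=\Pr_{x,z\sim P}\big[\hat y_t(D_tx,D_tz)\ne y(x,z)\big].
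$$

Throughout, $T$ is the horizon, $\epsilon\in(0,1)$ the target error and $\beta\in(0,1)$ the failure probability. All sets and functions are assumed measurable.

## III. Chained Ensemble of Separators (CHESS)

Our first tracker keeps every hypothesis that can be linked back to the labeled data by a chain of nearly identical hypotheses. Set

$$
K=13\sqrt c,\qquad B=10\Delta,\qquad A=(54kB)^{8kK},\qquad \eta=\frac{\epsilon}{12A},
$$

$$
m_0=\left\lceil\frac{64k^4K^2+2\log(4/\beta)}{(\epsilon/4)^2}\right\rceil,\qquad
m=\left\lceil\frac{64k^4K^2+2\log(4T/\beta)}{\eta^2}\right\rceil .
$$

The first $m_0$ time steps form the labeled window $W_0$. It is followed by unlabeled windows $W_1,W_2,\dots$ of length $m$. Put $W_{-1}=\emptyset$.

A *hypothesis* $G$ consists of affine functions $h_{ab}(x)=\langle w_{ab},(x,1)\rangle$, $a\ne b$, with $w_{ba}=-w_{ab}$ and $\|w_{ab}\|\le K$. Its score for cluster $a$ is

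$$
s_a^G(x)=\min\Big\{\min_{b\ne a}h_{ab}(x),\ B-\max_{a'\ne b'}|h_{a'b'}(x)|\Big\}.
$$

At most one score is positive at any point. The hypothesis calls two points similar when they have the same highest-scoring cluster. Define

$$
\mathrm{agr}(G,G';x)=\max_a\min\{s_a^G(x),s_a^{G'}(x)\},\qquad
\mathrm{fit}(G;x,z,y)=\max_{(a,b)}\min\{s_a^G(x),s_b^G(z)\},
$$

where the last maximum is over $a=b$ if $y=1$ and over $a\ne b$ if $y=-1$.

Let $\mathcal E_i$ be the set of hypotheses in which every $w_{ab}$ is a sum of at most $80c$ vectors $\pm\frac12(\tilde x,1)$, with each $\tilde x$ a point observed during $W_{i-1}\cup W_i$. Then $|\mathcal E_i|=m^{O(ck^2)}$.

**Algorithm 1 (CHESS).** At the end of window $W_i$:

1. If $i\le1$, let $\mathcal V_i$ contain each $G\in\mathcal E_i$ such that $\mathrm{fit}(G;\tilde x_t,\tilde z_t,y_t)\ge5/2$ for all but at most $\epsilon m_0/4$ times $t\in W_0$.
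2. If $i\ge2$, let $\mathcal V_i$ contain each $G\in\mathcal E_i$ such that, for some $G'\in\mathcal V_{i-1}$, $\mathrm{agr}(G,G';\tilde x_t)\ge5/2$ for all but at most $2\eta m$ times $t\in W_{i-1}$.
3. Predict throughout $W_{i+1}$ with any member of $\mathcal V_i$ (arbitrarily if it is empty).

Each window costs $n\,m^{O(ck^2)}$ operations, which is polynomial for fixed $c$ and $k$.

## IV. Self-Training on a Plateau (STOP)

CHESS searches a large ensemble and outputs a similarity function. Our second tracker keeps a single Mahalanobis metric and solves one convex program per unlabeled window.

Let $\theta=(M,\mu)$ range over $\Theta=\{M\succeq0,\ \mu\ge0\}$, with $\|\theta\|^2=\|M\|_F^2+\mu^2$. Put $g_\theta(x,z)=\mu-d_M^2(x,z)$, and predict "similar" when $g_\theta\ge0$. Suppose the parameters in (1) have norm at most $R$. On a window $W$ with labels $y'_t$, consider

$$
\min_{\theta\in\Theta}\ \frac\lambda2\|\theta\|^2+\frac1{|W|}\sum_{t\in W}\big(1-y'_t\,g_\theta(\tilde x_t,\tilde z_t)\big)_+ . \tag{2}
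$$

The idea is to choose $\lambda$ where the solution is insensitive to it. Let $J=\lfloor100R^2\rfloor$ and $\lambda_j=\epsilon(100R^2)^{-j}$.

**Algorithm 2 (STOP).** Use windows of equal length, of which only the first is labeled.

1. On the first window, solve (2) for $\lambda_0,\dots,\lambda_{J+1}$.
2. Choose $j\le J$ for which the solutions at $\lambda_j$ and $\lambda_{j+1}$ are within distance $0.12$. Fix $\lambda=\lambda_j$ and keep its solution.
3. On each later window, predict with the current solution. Then replace it by the solution of (2) with these predictions as labels.

## V. Time-Uniform Error Bounds

Call $f:\Omega\to\{1,\dots,k,\bot\}$ a *$(K,B)$-partition* if there are affine functions $h_{ab}=-h_{ba}$, $a\ne b$, such that

$$
\|\nabla h_{ab}\|\le K,\qquad h_{ab}\ge1\text{ on }\{f=a\},\qquad |h_{ab}|\le B\text{ on }\{f\ne\bot\}.
$$

The symbol $\bot$ marks points left unassigned. The following result holds for any $K,B\ge1$.

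**Theorem 1 (Rigidity).** *Let $f_0,\dots,f_T$ be $(K,B)$-partitions with $P(f_t=\bot)\le\eta$ and $P(f_t\ne f_{t+1})\le\eta$ for all $t$. Then*

$$
P(f_0\ne f_T)\le(54kB)^{8kK}\,\eta .
$$

The triangle inequality gives only $T\eta$, whereas this bound depends on neither $T$ nor $n$. Perceptron-type arguments naturally lead to exponents of order $K^2$. We obtain order $K$ by shrinking two balls together, one containing the data and one containing the separators.

**Theorem 2 (Tracking with CHESS).** *Suppose $\nu\le\eta$ and $\delta\le1/(2Km)$. With probability at least $1-\beta$, CHESS has $\mathrm{err}_t\le\epsilon$ for all $m_0<t\le T$. This holds even if the rotations are chosen with knowledge of the data.*

The number of labels is $m_0=O((k^4c+\log(1/\beta))/\epsilon^2)$, independent of $T$, $\delta$ and $n$. The horizon enters the condition on $\delta$ only through $\log T$.

**Theorem 3 (Tracking with STOP).** *There is an absolute constant $C$ with the following property. Let $\nu=0$ and $\lambda_*=\lambda_{J+1}$. Use windows of length $m'=\lceil C\lambda_*^{-3}\log(2T/\beta)\rceil$, and suppose $\delta\le\lambda_*^{3/2}/(Cm')$. With probability at least $1-\beta$, STOP is well defined and has $\mathrm{err}_t\le\epsilon$ for all $m'<t\le T$.*

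Thus ordinary hinge-loss self-training, suitably regularized, does not accumulate error under rotation. It suffices that $\delta\log(2T/\beta)\le\epsilon^5\exp(-O(R^2\log 2R))$. Theorem 2 has a much better dependence on the margin, which we next show to be optimal.

## VI. Lower Bounds

**Theorem 4 (Limits of Tracking).** *Let $k\ge2$ and $\Delta\ge5/2$, and let $c$ exceed an absolute constant. Consider any tracker, possibly randomized, with an initial labeled period of any finite length. In each case below there is an instance, with rotations fixed in advance, on which $\mathbb E\,\mathrm{err}_t\ge1/5$ at some time $t$ after the last label.*

*(a) If $e^{-\sqrt c/4}\le\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant, this occurs within $O(\delta^{-4})$ steps, with $\nu=0$ and $n=O(\log^3(1/\delta))$.*

*(b) For every $\delta>0$, it occurs eventually, with $\nu\le2e^{-\sqrt c/2}$.*

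*(c) For every $0<\delta\le1$, it occurs within $\exp(O(1/\delta))$ steps, with $\nu=0$ and $n=3$.*

Part (b) shows that the exponentially small outlier mass in Theorem 2 is necessary. To summarize the other parts, define the *lifetime* $L(\delta)$ as the largest number of steps after the last label for which some tracker guarantees $\mathbb E\,\mathrm{err}_t\le1/10$ on all instances with $\nu=0$.

**Corollary 1 (Critical Drift Rate).** *In the setting of Theorem 4, let $Q=(k\Delta)^{C'k\sqrt c}$ for a sufficiently large absolute constant $C'$. Then*

$$
\begin{aligned}
&L(\delta)=O(\delta^{-4}) &&\text{if } e^{-\sqrt c/4}\le\delta\le\delta_0,\\
&e^{1/(2Q\delta)}\le L(\delta)\le e^{O(1/\delta)} &&\text{if } 0<\delta\le Q^{-2}.
\end{aligned}
$$

*Proof.* The upper bounds are Theorem 4(a) and (c). For the lower bound, take $\epsilon=\beta=1/20$ in Theorem 2. For $C'$ large we have $m_0\le Q$ and $2Km\le Q\log T$ for all $T\ge2$. Hence $T=\lfloor e^{1/(Q\delta)}\rfloor$ is allowed. Since $1/(Q\delta)\ge Q$, we have $T-m_0\ge e^{1/(2Q\delta)}$. ∎

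For bounded $k$ and $\Delta$, the lifetime therefore passes from polynomial to exponential at $\log(1/\delta)=\Theta(\sqrt c)$. With no bound on $\Delta$, the transition is located to within a factor $O(\log c)$ in the exponent.

## VII. Conclusion

Under sufficiently slow rotation, one batch of pairwise comparisons is enough to track a clustering for an exponentially long time, because the margin prevents small labeling errors from adding up. "Sufficiently slow" means exponentially slow in the inverse margin, and no algorithm avoids this in the worst case.

The results are theoretical, and the constants are far too large to guide an implementation. It remains open whether the factor $\log\Delta$ in the exponent can be removed, what the right dependence on $k$ is, and whether a convex method can reach the critical rate.

## Appendix A: Rigidity

We prove Theorem 1. We may assume $0<\eta<1$. Let $h^t_{ab}$ be the functions associated with $f_t$. Each $f_t$ assigns some point and $\Omega$ has diameter 1, so $|h^t_{ab}|\le B+K$ on $\Omega$.

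We will twice use the following fact. If $o'$ is the projection of $o$ onto a closed convex set containing $x$, then

$$
\|x-o'\|^2\le\|x-o\|^2-\|o-o'\|^2. \tag{3}
$$

A *state* consists of a time interval $[q,s]$, a set $S\subseteq\{f_q\ne f_s\}$, a point $o$, and vectors $\rho_{ab}=-\rho_{ba}$ such that each $\langle\rho_{ab},\cdot\rangle$ varies by at most $1/2$ on $S$. With $\gamma^2=kK/3$, its potential is

$$
\Psi=16\gamma^2\sup_{x\in S}\|x-o\|^2+\gamma^{-2}\sum_{a<b}\max_{t\in[q,s]}\|\nabla h^t_{ab}-\rho_{ab}\|^2 .
$$

Put $\kappa=1/(160Bk^2)$.

**Lemma 1.** *If a state has $p=P(S)\ge2K\eta/\kappa$, there is another state with potential at most $\Psi-1$ whose set has mass at least $p/(54kB)^2$.*

*Proof.* Note that $\eta\le K\eta\le\kappa p/2$.

*Step 1: find a time at which $S$ is split.* Choose $a$ such that $S_1=S\cap\{f_q=a\}$ has mass at least $p/(2k)$. The fraction of $S_1$ on which $f_t=a$ equals 1 at $t=q$ and 0 at $t=s$. It changes by at most $\eta/P(S_1)\le1/320$ per step, so at some time $\tau$ it lies in $[1/2,2/3]$.

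At that time at most a fraction $1/320$ of $S_1$ is unassigned. Hence, for some $b\ne a$, both

$$
X_a=S_1\cap\{f_\tau=a\},\qquad X_b=S_1\cap\{f_\tau=b\}
$$

have mass at least $p/(8k^2)$.

*Step 2: find an interval on which the split persists.* Let $Z_t=S\cap\{f_t\ne f_\tau\}$. Then $P(Z_q)\ge P(X_b)\ge\kappa p$. Let $\sigma$ be the last time in $[q,\tau)$ with $P(Z_\sigma)\ge\kappa p$. For every $t\in[\sigma,\tau]$,

$$
P(Z_t)\le\kappa p+\eta\le2\kappa p.
$$

*Step 3: average the separators.* Let $\rho'=\sum_{t=\sigma}^\tau\alpha_t\nabla h^t_{ab}$ be the projection of $\rho_{ab}$ onto the convex hull of these gradients, where $\alpha_t\ge0$ and $\sum_t\alpha_t=1$. Set $h'=\sum_t\alpha_th^t_{ab}$. On $X_a$,

$$
1-h^t_{ab}\le(B+1)\mathbf 1_{Z_t}+K\mathbf 1\{f_t=\bot\}.
$$

Consequently,

$$
\int_{X_a}(1-h')_+\,dP\le2(B+1)\kappa p+K\eta\le5B\kappa p=\frac p{32k^2}.
$$

By Markov's inequality, $Y_a=X_a\cap\{h'\ge1/2\}$ has mass at least $p/(16k^2)$. The same holds for $Y_b=X_b\cap\{h'\le-1/2\}$.

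*Step 4: shrink one of the balls.* Suppose first that $\|\rho'-\rho_{ab}\|<\gamma$. For $x\in Y_a$ and $z\in Y_b$,

$$
\langle\rho'-\rho_{ab},x-z\rangle\ge1-\tfrac12=\tfrac12 .
$$

The closed convex hulls of $Y_a$ and $Y_b$ are therefore at distance at least $1/(2\gamma)$, and one of them is at distance at least $1/(4\gamma)$ from $o$. Replace $S$ by the corresponding set, and replace $o$ by its projection onto that hull. By (3), the first term of $\Psi$ drops by at least 1. The second term is unchanged.

Suppose instead that $\|\rho'-\rho_{ab}\|\ge\gamma$. Since $|h'|\le B+K\sum_t\alpha_t\mathbf 1\{f_t=\bot\}$, Markov's inequality gives

$$
P(|h'|>B+1)\le K\eta\le\kappa p/2.
$$

Cover $[-B-1,B+1]$ by at most $9B$ intervals of length $1/2$. It follows that $h'$ varies by at most $1/2$ on some $S'\subseteq Z_\sigma$ with

$$
P(S')\ge\frac{\kappa p}{18B}=\frac p{2880B^2k^2}\ge\frac p{(54kB)^2}.
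$$

Replace $[q,s]$, $S$ and $\rho_{ab}$ by $[\sigma,\tau]$, $S'$ and $\rho'$. The result is a state. By (3), the term of $\Psi$ for the pair $\{a,b\}$ drops by at least 1, and no other term increases. ∎

Now start from $[0,T]$, $S=\{f_0\ne f_T\}$, $o=0$ and all $\rho_{ab}=0$. The initial potential is at most $4\gamma^2+k^2K^2/(2\gamma^2)<3kK$. Since potentials are nonnegative, fewer than $3kK$ applications of Lemma 1 lead to a set of mass below $2K\eta/\kappa$. Thus

$$
P(f_0\ne f_T)\le320Bk^2K\,(54kB)^{6kK}\eta\le(54kB)^{8kK}\eta,
$$

where we used $320Bk^2K\le(54kB)^{2+K}$ and $2+K\le2kK$. This proves Theorem 1.

## Appendix B: Analysis of CHESS

We first prove three lemmas.

**Lemma 2.** *There is a hypothesis $H^*$ with all $\|w_{ab}\|^2\le40c$ and $s_a^{H^*}\ge4$ on $C_a$ for every $a$.*

*Proof.* Fix $a<b$. If either cluster is empty, take $h_{ab}\equiv\pm4$ with the appropriate sign. Otherwise, take finitely supported distributions on $C_a$ and $C_b$, with independent draws $X,X'$ and $Z,Z'$ respectively. By (1),

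$$
d_M^2(\mathbb EX,\mathbb EZ)=\mathbb Ed_M^2(X,Z)-\tfrac12\mathbb Ed_M^2(X,X')-\tfrac12\mathbb Ed_M^2(Z,Z')\ge2 .
$$

Let $u$ and $v$ minimize $g=d_M(u,v)$ over the closed convex hulls of $C_a$ and $C_b$, so that $g\ge\sqrt2$. Put

$$
h_{ab}(x)=8g^{-2}(u-v)^TM\big(x-\tfrac{u+v}2\big).
$$

Minimality gives $h_{ab}\ge4$ on $C_a$ and $h_{ab}\le-4$ on $C_b$. Moreover, $\|\nabla h_{ab}\|^2\le32c$ and $h_{ab}(0)^2\le8c$. On all clusters, $|h_{ab}|\le8\Delta/g\le6\Delta\le B-4$. ∎

**Lemma 3.** *Let $\|w\|^2\le40c$ and let $U\subset\Omega$ be finite. Some sum $v$ of at most $80c$ vectors $\pm\frac12(x,1)$, $x\in U$, satisfies $\|v\|\le K$ and $|\langle w-v,(x,1)\rangle|\le1$ on $U$.*

*Proof.* This is the perceptron argument. Start with $v=0$. While some $x$ violates the last inequality, add $\pm\frac12(x,1)$ to $v$, using the sign of the inner product. Each step lowers $\|w-v\|^2$ by at least $1-5/16>1/2$. At termination, $\|v\|\le2\|w\|\le K$. ∎

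**Lemma 4.** *Let $F$ be either $\mathrm{agr}$ or $\mathrm{fit}$. Take $r\ge(64k^4K^2+2\log(1/\beta'))/\zeta^2$ independent unrotated samples. With probability at least $1-\beta'$, for all choices of the hypotheses in $F$,*

$$
\Pr[F<1]\le(\text{fraction of samples with }F<2)+\zeta .
$$

*Proof.* Consider a class of $[0,1]$-valued functions with Rademacher complexity $\mathfrak R=\mathbb E\sup_g\frac1r\sum_t\sigma_tg(\xi_t)$. With probability at least $1-\beta'$, every mean exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\log(1/\beta')/(2r)}$ [15, Thm. 3.3].

Apply this to $\min\{1,(2-F)_+\}$. For each sample, this is a 1-Lipschitz function $\psi_t$ of a vector $V_t$ of fewer than $k^2$ values of the form $\langle w,(x,1)\rangle$. The vector contraction inequality [16] states that, for 1-Lipschitz $\psi_t$ and independent random signs,

$$
\mathbb E\sup\sum_t\sigma_t\psi_t(V_t)\le\sqrt2\,\mathbb E\sup\sum_{t,j}\sigma_{tj}V_{tj}.
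$$

Each coordinate $j$ contributes at most $K\sqrt{5r/4}$ to the last expectation. Hence $2\mathfrak R\le4k^2K/\sqrt r$. Both error terms are at most $\zeta/2$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to $\mathrm{fit}$ on $W_0$, with $\zeta=\epsilon/4$ and $\beta'=\beta/4$. Apply it to $\mathrm{agr}$ on every later window, with $\zeta=\eta$ and $\beta'=\beta/(4T)$. With the same failure probabilities, Hoeffding's inequality gives two further bounds:

- at most a fraction $2\nu+\epsilon/8\le\epsilon/4$ of the pairs in $W_0$ contain an outlier;
- at most a fraction $2\eta$ of the points $x_t$ in each later window are outliers.

All these events hold with probability at least $1-\beta$, and none involves the rotations. The rest of the argument is deterministic.

Let $E_i$ be the rotation at the last step of $W_i$. The *pullback* of $G\in\mathcal E_i$ is the hypothesis $H=G\circ E_i$. For $t\in W_{i-1}\cup W_i\cup W_{i+1}$ we have $\|D_t-E_i\|\le2m\delta\le1/K$. Therefore, for every hypothesis $G$ and every $x\in\Omega$,

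$$
|s_a^G(D_tx)-s_a^{G\circ E_i}(x)|\le1/2. \tag{4}
$$

*The ensemble is never empty.* Apply Lemma 3 to each function of $H^*\circ E_i^{-1}$, on the points observed in $W_{i-1}\cup W_i$. This gives $G_i^*\in\mathcal E_i$. By Lemma 2 and (4), $G_i^*$ gives each of these points that is not an outlier a score of at least $4-\frac12-1=\frac52$ for its true cluster. The outlier bounds now show, by induction, that $G_i^*\in\mathcal V_i$.

*Every member is accurate.* Let $G_i\in\mathcal V_i$ with $i\ge1$. Follow the links of Algorithm 1 back to obtain $G_1,\dots,G_i$, with pullbacks $H_1,\dots,H_i$. Define $f_j(x)=a$ if $s_a^{H_j}(x)\ge1$, and $f_j(x)=\bot$ if there is no such $a$. Each $f_j$ is a $(K,B)$-partition.

By (4), $\mathrm{agr}(H_j,H_{j-1};x_t)\ge2$ on all but a fraction $2\eta$ of $W_{j-1}$. By Lemma 4, $f_j=f_{j-1}\ne\bot$ outside a set of mass $3\eta$. Theorem 1 gives

$$
P(f_1\ne f_i)\le3A\eta=\epsilon/4,
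$$

which is also trivially true for $i=1$. Likewise, (4) and Lemma 4 show that $\mathrm{fit}(H_1;x,z,y(x,z))\ge1$ except with probability $\epsilon/2$.

Thus, except with probability $\epsilon/2+2(\epsilon/4)=\epsilon$, the partition $f_i$ assigns both points of a fresh pair consistently with their label. By (4), for $t\in W_{i+1}$ the hypothesis $G_i$ makes the same assignments at $D_tx$ and $D_tz$. Hence $\mathrm{err}_t\le\epsilon$. For $i=0$ only the bound on $\mathrm{fit}$ is needed. ∎

## Appendix C: Analysis of STOP

We prove Theorem 3. Note that $g_\theta(x,z)$ is $\sqrt2$-Lipschitz in $\theta$. Pulling back by a rotation $E$, that is $(M,\mu)\mapsto(E^TME,\mu)$, is an isometry of $\Theta$.

*A plateau exists.* Let $\theta_j$ minimize $\frac{\lambda_j}2\|\theta\|^2+\mathbb E(1-yg_\theta)_+$ for the unrotated distribution. Comparison with the true parameters shows that $\|\theta_j\|\le R$ and that $\theta_j$ has hinge loss at most $\lambda_jR^2/2$. Adding the strong convexity inequalities at $\theta_j$ and $\theta_{j+1}$ gives

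$$
(\lambda_j+\lambda_{j+1})\|\theta_j-\theta_{j+1}\|^2\le(\lambda_j-\lambda_{j+1})\big(\|\theta_{j+1}\|^2-\|\theta_j\|^2\big).
$$

Hence $\sum_{j=0}^J\|\theta_j-\theta_{j+1}\|^2\le R^2$, and some $j\le J$ has $\|\theta_j-\theta_{j+1}\|\le0.1$. Also, for every $j\le J$, the set of pairs $Z_j=\{yg_{\theta_{j+1}}\le1/2\}$ has probability at most $\lambda_{j+1}R^2=\lambda_j/100$.

*Sampling and drift are negligible.* The objective (2) equals 1 at $\theta=0$, so all minimizers lie in the ball of radius $\rho=\sqrt{2/\lambda_*}$. Consider (2) with true labels on any window, pulled back by that window's last rotation. On this ball it differs from the population objective by at most

$$
O(\rho m'\delta)+O\big(\rho\sqrt{\log(2T/\beta)/m'}\big).
$$

The first term accounts for rotation within the window. The second is the Rademacher bound used in Lemma 4, applied in both directions, and holds for all windows with probability at least $1-\beta/2$.

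For $C$ large, the sum is at most $10^{-4}\lambda_*/4$. By strong convexity, each pulled-back solution with true labels is then within $0.01$ of the corresponding $\theta_j$. With further failure probability $\beta/2$, Hoeffding's inequality shows that each $Z_j$ contains at most a fraction $\lambda_j/50$ of the pairs in each window. Assume these events. Step 2 of Algorithm 2 then finds an index $j$, and this index satisfies $\|\theta_j-\theta_{j+1}\|\le0.14$.

*Induction.* Suppose the pulled-back solution of one window is within $0.1$ of $\theta_j$, as holds for the first window. Pulling it back by any $D_t$ of the next window instead changes it by at most $2\rho m'\delta\le0.01$. The result is within $0.25$ of $\theta_{j+1}$. Since $0.25\sqrt2<1/2$, its predictions can be wrong only on $Z_j$.

Hence $\mathrm{err}_t\le\lambda_j/100\le\epsilon$ in the next window, and at most a fraction $\lambda_j/50$ of that window's predicted labels are wrong. These wrong labels change (2) by a function with Lipschitz constant at most $2\sqrt2\lambda_j/50$. Both objectives are $\lambda_j$-strongly convex, so the minimizer moves by at most $2\sqrt2/50<0.06$. The new pulled-back solution is therefore within $0.07$ of $\theta_j$, which completes the induction. ∎

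## Appendix D: Lower Bounds

For a large integer $N$, let $\Gamma=\{\omega:\mathrm{dist}(\omega,\pi\mathbb Z)<\pi/N\}$. This set occupies a fraction $2/N$ of the circle.

**Lemma 5.** *There are $\Lambda\le\frac2\pi\log N+O(1)$, $r=O(\log^3N)$ and positive integers $j_1,\dots,j_r<4N$ such that $F(\omega)=\frac\Lambda r\sum_i\sin(j_i\omega)$ is within $1/4$ of $\mathrm{sign}(\sin\omega)$ outside $\Gamma$.*

*Proof.* Consider the Fourier partial sum of the square wave,

$$
F_0(\omega)=\frac4\pi\sum_{l=1}^{2N}\frac{\sin((2l-1)\omega)}{2l-1},
$$

and let $\Lambda$ be the sum of its coefficients. Sums of $\sin((2l-1)\omega)$ over consecutive $l$ are bounded in absolute value by $1/|\sin\omega|$, which is at most $N/2$ outside $\Gamma$. Summation by parts therefore bounds the omitted tail by $1/(2\pi)$ there.

Following Maurey's sampling method, draw the $j_i$ independently with probabilities proportional to the coefficients, so that $\mathbb EF=F_0$. At any fixed $\omega$, Hoeffding's inequality gives $\Pr[|F-F_0|>1/20]\le2e^{-r/(800\Lambda^2)}$. The difference is $8N\Lambda$-Lipschitz. A union bound over $O(N\Lambda)$ grid points yields a choice with $r=O(\Lambda^2\log N)$ and $\|F-F_0\|_\infty\le3/40$. Finally, $1/(2\pi)+3/40<1/4$. ∎

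Define

$$
x(\omega)=\frac1{2\sqrt r}(\cos j_i\omega,\sin j_i\omega)_{i\le r},\qquad u=\frac{(0,1,\dots,0,1)}{\sqrt r},\qquad M=4\Lambda^2uu^T .
$$

Then $d_M(x(\omega),x(\omega'))=|F(\omega)-F(\omega')|$. Let $C_1,C_2$ be the images of the two arcs outside $\Gamma$. They satisfy (1) with $\mu=5/4$ and $\Delta=5/2$, and $\|M\|\le c$ whenever $\Lambda\le\sqrt c/2$.

Let $D(\phi)$ rotate the $i$th coordinate plane by $j_i\phi$, so that $D(\phi)x(\omega)=x(\omega+\phi)$. The drift $D_t=D(\phi_t)$ is admissible if $|\phi_{t+1}-\phi_t|\le v:=\delta/(4N)$. We keep $\phi_t=0$ during the labeled period and count time from its end. We also reveal the angles of the observed points, which can only help the tracker.

*Proof of Theorem 4(a).* Take $N=\lceil\delta^{-3}\rceil$. For small $\delta$, $\Lambda\le2\log(1/\delta)\le\sqrt c/2$. Let $\omega$ be uniform outside $\Gamma$.

Use $J=\lceil4\pi/\delta\rceil$ blocks of $N$ steps, for a total of $T_0=JN=O(\delta^{-4})$ steps. Fix $\xi\in\{0,1\}$. In block $j$, increase $\phi_t$ by $v(\xi+U_j)/2$ per step, where the $U_j$ are independent and uniform on $[-1,1]$. Then

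$$
\mathbb E|\phi_{T_0}-\xi\pi/2|=O(\sqrt\delta). \tag{5}
$$

We claim that, for either $\xi$, the observed angles are nearly indistinguishable from independent uniform angles. Take two independent paths $\phi,\phi'$ with the same $\xi$. Let $Z$ count the times at which $\Gamma+\phi_t$ and $\Gamma+\phi'_t$ intersect. For a single angle, the product of the two likelihood ratios has mean at most 1 under the uniform law if the gaps are disjoint, and at most $(1-2/N)^{-1}$ otherwise. With two angles per step, the $\chi^2$ divergence from the uniform law satisfies

$$
1+\chi^2\le\mathbb E(1-2/N)^{-2Z}\le\mathbb Ee^{8Z/N}.
$$

An intersection requires $\phi_t-\phi'_t$ to lie within $2\pi/N$ of $\pi\mathbb Z$. In block $j$ this difference moves at the constant speed $v|U_j-U'_j|/2$, through a distance of at most $\delta/4$. It meets at most one such neighborhood, so the block contributes to $Z/N$ at most

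$$
Y_j=\min\Big\{1,\ \frac1N+\frac{32\pi}{N\delta|U_j-U'_j|}\Big\}.
$$

The $Y_j$ are independent. Since $|U_j-U'_j|$ has density at most 1 on $[0,2]$, we have $\mathbb EY_j=O(\delta^2\log(1/\delta))$. Therefore

$$
1+\chi^2\le(1+e^8\,\mathbb EY_1)^J=1+O(\delta\log(1/\delta)).
$$

This proves the claim. In particular, the laws of the observations under $\xi=0$ and $\xi=1$ are at total variation distance $o(1)$ as $\delta\to0$.

Let $y_\xi(\omega,\omega')=\mathrm{sign}\big(\sin(\omega-\xi\pi/2)\sin(\omega'-\xi\pi/2)\big)$. Let $e_\xi$ be the fraction of uniform pairs on which the tracker's output at time $T_0$ differs from $y_\xi$. The functions $y_0$ and $y_1$ differ on half of all pairs, so $e_0+e_1\ge1/2$. Under drift $\xi$,

$$
|\mathrm{err}_{T_0}-e_\xi|=O\big(1/N+|\phi_{T_0}-\xi\pi/2|\big).
$$

By (5) and the total variation bound, the expected error averaged over $\xi$ is at least $1/4-o(1)$. Some fixed path therefore gives expected error at least $1/5$. ∎

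*Proof of Theorem 4(b).* Take $N=\lceil e^{\sqrt c/2}\rceil$, so that $\Lambda\le\sqrt c/2$ for large $c$. Let $\omega$ be uniform on the whole circle. The outlier mass is at most $2/N$. The observations have the same law whether $\phi_t$ stays at 0 or moves slowly to $\pi/2$. As above, one of these two paths gives expected error at least $1/4-O(1/N)\ge1/5$. ∎

*Proof of Theorem 4(c).* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Give mass $1/2$ to $\mathbf e_3/2$ and mass $1/4$ to each of $\pm\mathbf e_1/2$. The clusters $\{\mathbf e_3/2,\mathbf e_1/2\}$ and $\{-\mathbf e_1/2\}$ satisfy (1) with $M=2(\mathbf e_1+\mathbf e_3)(\mathbf e_1+\mathbf e_3)^T$ and $\mu=1$.

After the last label, use blocks of $b=\lceil\pi/\delta\rceil$ steps. In each block, an independent fair coin decides whether the data stay still or make a half turn about $\mathbf e_3$. Call a block *blind* if all its $2b$ points equal $\mathbf e_3/2$. Among $2\cdot4^b$ blocks, one is blind with probability at least $1-e^{-2}$.

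On this event, flip the coin of the first blind block and negate every later draw equal to $\pm\mathbf e_1/2$. This is a measure-preserving involution. It leaves the observations unchanged and reverses the final orientation. The two orientations are thus equally likely given the observations, and their similarity functions differ on half of all pairs. The expected error after these blocks is at least $(1-e^{-2})/4>1/5$, and some fixed sequence of coins attains this bound. ∎
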